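# On the Safety Margin of Payoff-based Learning in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the payoff-based algorithm of Tatarenko and Kamgarpour, each player projects a Gaussian sample onto her action set and keeps its mean in a shrunk copy of that set. We ask when this safety margin is needed and what rate the best tuning attains. We answer both questions for one-point feedback on polytopes. The best worst-case mean-square rate is $t^{-1/2}$ if all action sets are boxes, and $\sqrt{\log t/t}$ otherwise. It is attained with no margin if no two edges meet at an acute angle. If two edges do, then under the usual step sizes any margin proportional to the sampling radius can lead play to a vertex that is not an equilibrium.

## 1 Introduction

A player who learns from payoffs has to try out actions, and each of them must be feasible. Tatarenko and Kamgarpour [1] ensure this with two devices. Player $i$ draws a Gaussian sample with standard deviation $\sigma_t$ and plays its projection onto her action set $A_i$. She also confines the mean of the sample to $(1-\rho_t)A_i$, as in [8]. We call $\rho_t$ the *safety margin*. It makes the projection rare enough to be neglected in the analysis.

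For strongly monotone games, [1, Theorem 2] bounds the mean-square error of this method by $O(t^{-1/2+\epsilon})$. The later work [2] obtains $O(t^{-1/2})$ when infeasible queries are allowed, and its Remark 3 states that projected queries require a shrunk set. Sampling from spheres gives $O(t^{-1/3})$ in [3], improved to $O(t^{-1/2})$ under a Lipschitz Jacobian in [4]. A barrier method attains $t^{-1/2}$ up to logarithms [5]. This order is optimal for noisy costs [6], while exact costs permit faster methods based on other estimators [7]. These results do not decide whether the algorithm of [1] can reach $t^{-1/2}$, or whether it needs its margin.

Both questions depend on the neglected projection. To first order, the mean of the gradient estimate is the pseudo-gradient multiplied by the averaged Jacobian of the projection. Near a corner that is not a right angle, this matrix turns part of a normal force into a tangential one. The spurious force decays like a Gaussian tail, so it dominates the true restoring force up to a distance of order $\sigma_t\sqrt{\log t}$.

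Projected exploration has also been studied in reinforcement learning, for its effect on variance in boxes [9] and for the bias it can cause in policy gradients [10]. To our knowledge, the classification below is new. Our proofs use the stability of reflected paths due to Dupuis and Ishii [11], a sign property familiar from isotone projection cones [12], and the ODE method [13].

Our contributions are summarized in the following table.

| Joint action set | Best rate (Theorems 1, 2) | Margin (Theorems 1, 3, 4) |
|---|---|---|
| Box | $t^{-1/2}$ | not needed |
| Any other polytope with no acute angle between edges | $\sqrt{\log t/t}$ | not needed |
| Polytope with an acute angle between two edges | $\sqrt{\log t/t}$ | needed |

The lower bounds cover all deterministic parameter sequences. The upper bound $O(\sqrt{\log t/t})$ holds for all compact convex action sets with the origin in their interior.

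Section 2 states the assumptions, and Section 3 describes the algorithm. Section 4 contains the theorems and their proofs, and Section 5 concludes. Supporting statements are proved in the Appendix.

## 2 Problem Formulation

A game $\Gamma$ has $N$ players with action sets $A_i\subset\mathbb R^d$ and costs $J_i$. Put $D=Nd$, $A=A_1\times\dots\times A_N$ and $\Pi=\mathrm{Proj}_A$.

**Assumption 1.** Each $A_i$ is compact and convex, and $A$ contains the ball of radius $\lambda>0$ around the origin.

**Assumption 2.** Each $J_i$ is continuously differentiable. On $A$, the pseudo-gradient $M=(\nabla_{a^i}J_i)_{i=1}^N$ is $\nu$-strongly monotone and $L$-Lipschitz, with $|J_i|\le B$ and $\|M\|\le B$.

Such a game has a unique Nash equilibrium $a^*$, characterized by [14]
$$\langle M(a^*),x-a^*\rangle\ge0\qquad\text{for all }x\in A.\tag{1}$$

Fix $A$, $0<\nu\le L$ and $B$, and let $\mathcal G$ be the class of these games. We take $B$ large enough that $\mathcal G$ contains the games
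$$\Gamma_\theta:\qquad J_i(a)=1+\tfrac\nu2\|a^i-\theta^i\|^2,\qquad \operatorname{dist}(\theta,A)\le1 .$$
In $\Gamma_\theta$ we have $M(a)=\nu(a-\theta)$ and $a^*=\Pi\theta$. Our negative results use only these games, which satisfy all assumptions of [1].

**Definition 1.** A polytope is a *box* if it is a product of intervals in some orthonormal basis. It is *non-acute* if any two edges with a common vertex form an angle of at least $\pi/2$.

The product $A$ has either property exactly when every $A_i$ does.

We write a polyhedron as $\{x:s_j(x)\ge0\text{ for all }j\}$. There is one affine function $s_j$ per facet, and its gradient is the inner unit normal $n_j$. For $\delta\ge0$ let
$$I_\delta(x)=\{j:s_j(x)\le\delta\},\qquad \mathcal N_\delta(x)=\operatorname{cone}\{n_j:j\in I_\delta(x)\}.$$
A point $x'$ of the polyhedron is the projection of $x$ exactly when $x'-x\in\mathcal N_0(x')$. We denote by $Q_S$ the orthogonal projection onto $\operatorname{span}\{n_j:j\in S\}$.

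The positive constants $c,C$ may change from line to line. In Theorems 1–3 and their supporting statements they depend only on $A,\nu,L,B$.

## 3 The Payoff-based Algorithm

A *schedule* is a deterministic sequence $\gamma_t>0$, $\sigma_t>0$, $\rho_t\in[0,1)$. Formulas for schedules are understood to hold for large $t$. Fix an initial state in $A$, and let $Z(t)$ be independent standard Gaussian vectors in $\mathbb R^D$. The one-point method of [1] is as follows.

**Algorithm 1.** At time $t$, player $i$:

1. plays $a^i(t)=\mathrm{Proj}_{A_i}[\mu^i(t)+\sigma_tZ^i(t)]$;
2. observes $J_i(a(t))$ and forms $m^i(t)=J_i(a(t))Z^i(t)/\sigma_t$;
3. sets $\mu^i(t+1)=\mathrm{Proj}_{(1-\rho_t)A_i}[\mu^i(t)-\gamma_tm^i(t)]$.

Let $\bar m(t)$ be the conditional mean of $m(t)$ given the past, and define
$$P(\mu,\sigma)=\mathrm E\,\nabla\Pi(\mu+\sigma Z).$$
The Jacobian $\nabla\Pi$ exists almost everywhere. It is symmetric and block diagonal, with $0\preceq\nabla\Pi\preceq I$. For a polytope, $\nabla\Pi(\xi)=I-Q_S$ almost everywhere, where $S=I_0(\Pi\xi)$.

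**Lemma 1.** For a state $\mu\in A$ and a radius $\sigma>0$,
$$\bar m=\mathrm E[\nabla\Pi(\mu+\sigma Z)M(a)],\qquad \|\bar m-P(\mu,\sigma)M(\mu)\|\le C\sigma,\qquad\|m\|\le B\|Z\|/\sigma .$$
There is $p_0>0$, depending only on $A$, such that $P(\mu,\sigma)\succeq\Pr\{\mu+\sigma Z\in A\}I\succeq p_0I$ for $\sigma\le1$.

The worst-case errors of the played action and of the state are
$$\mathcal E_t=\sup_{\Gamma\in\mathcal G}\mathrm E\|a(t)-a^*\|^2,\qquad \mathcal S_t=\sup_{\Gamma\in\mathcal G}\mathrm E\|\mu(t)-a^*\|^2 .$$

**Lemma 2.** For every schedule,
$$|\sqrt{\mathcal E_t}-\sqrt{\mathcal S_t}|\le\sqrt D\,\sigma_t,\qquad \mathcal E_t\ge p_0^2\min(\sigma_t^2,1),\qquad \mathcal S_{t+1}\ge\lambda^2\rho_t^2 .$$

Both lemmas are proved in Appendix A.

## 4 Convergence Analysis

Throughout, $\omega_t=(\log t/t)^{1/4}$. We use the following form of Chung's lemma, which follows by induction. For $f_t=t^{-1/2}$ or $f_t=\omega_t^2$,
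$$u_{t+1}\le(1-3/t)u_t+Cf_t/t\quad\Longrightarrow\quad u_t=O(f_t).\tag{2}$$

### 4.1 The Best Attainable Rate

**Theorem 1.** Let $\gamma_t=4/(\nu t)$.

(a) For any $A$ satisfying Assumption 1, the choice $\sigma_t=(t\log t)^{-1/4}$, $\rho_t=2\omega_t/\lambda$ gives $\mathcal E_t+\mathcal S_t=O(\sqrt{\log t/t})$.

(b) If $A$ is a box, the choice $\sigma_t=t^{-1/4}$, $\rho_t=0$ gives $\mathcal E_t+\mathcal S_t=O(t^{-1/2})$.

*Proof.* By Lemma 2 it suffices to bound $\mathcal S_t$.

(a) Since $\rho_t$ decreases, $\mu(t)\in(1-\rho_t)A$. The sample therefore lies in $A$ unless $\|Z(t)\|>2\sqrt{\log t}$, which has probability at most $1/t$ for large $t$. Lemma 1 gives $\|\bar m(t)-M(\mu(t))\|\le C\omega_t$.

Put $y_t=(1-\rho_t)a^*$. By (1), $\langle M(a^*),\mu(t)-y_t\rangle\ge0$. Also $\|M(y_t)-M(a^*)\|\le C\omega_t$. Strong monotonicity yields
$$\langle\bar m(t),\mu(t)-y_t\rangle\ge\tfrac\nu2\|\mu(t)-y_t\|^2-C\omega_t^2 .$$
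Projections are nonexpansive and $\gamma_t^2/\sigma_t^2\le C\omega_t^2/t$, so
$$\mathrm E\|\mu(t+1)-y_t\|^2\le(1-4/t)\,\mathrm E\|\mu(t)-y_t\|^2+C\omega_t^2/t .$$
Now use $\|y_{t+1}-y_t\|\le C\omega_t/t$ and $\|u+v\|^2\le(1+1/t)\|u\|^2+(1+t)\|v\|^2$. Then (2) applies to $\mathrm E\|\mu(t)-y_t\|^2$, and $\|y_t-a^*\|\le C\omega_t$ finishes the proof.

(b) Write $A=\prod_k[l_k,l_k']$. Then $P$ is diagonal, with entries $p_k(\mu_k,\sigma)=\Pr\{l_k<\mu_k+\sigma Z_k<l'_k\}\ge p_0$. Direct computation gives
$$|\partial_up_k(u,\sigma)|\le\frac1\sigma,\qquad\int_{l_k}^{l'_k}(1-p_k)\,du\le\sigma,\qquad\int_{l_k}^{l'_k}|\partial_\sigma p_k|\,du\le1 .$$
Extend $p_k$ outside $[l_k,l_k']$ by its endpoint values, and set
$$V(x,\sigma)=\sum_k\int_{a_k^*}^{x_k}\frac{u-a_k^*}{p_k(u,\sigma)}\,du,\qquad r=\|x-a^*\| .$$
On $\mathbb R^D$ we have $V(\Pi x,\sigma)\le V(x,\sigma)$ and $\|\nabla_x^2V\|\le C(1+r/\sigma)$ almost everywhere. On $A$ we have
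$$\nabla_xV=P^{-1}(x-a^*),\qquad \tfrac12r^2\le V\le\tfrac12r^2+C\sigma r,\qquad|\partial_\sigma V|\le Cr .$$

Let $V_t=V(\mu(t),\sigma_t)$ and $r=\|\mu(t)-a^*\|$. Lemma 1 and (1) give $\langle\nabla_xV,\bar m(t)\rangle\ge\nu r^2-C\sigma_tr$. Moreover, $\gamma_t/\sigma_t^2\le C\sigma_t^2$ and $\sigma_t-\sigma_{t+1}\le\sigma_t/t$. By Taylor's formula,
$$\mathrm E[V_{t+1}\mid\mu(t)]\le V_t-\gamma_t\nu r^2+C\gamma_t(\sigma_tr+\sigma_t^2)\le(1-4/t)V_t+Ct^{-3/2}.$$
The claim follows from (2). ∎

The lower bounds rest on two statements. The first says that fast convergence forces a large sampling radius. Put
$$H_T=\sum_{T\le t<2T}\gamma_t,\qquad\bar{\mathcal S}_T=\max_{T\le t\le2T}\mathcal S_t .$$

**Proposition 1.** Suppose $\sigma_t^2\log t\to0$ and $\mathcal S_t=O(t^{-1/3})$. For infinitely many $T$,
$$H_T\ge c,\qquad\sum_{T\le t<2T}\gamma_t^2/\sigma_t^2\le CH_T\bar{\mathcal S}_T ,$$
and the times $t$ with $\sigma_t^{-2}\le CT\bar{\mathcal S}_T$ contribute at least half of $H_T$.

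The proof is in Appendix B. The second statement provides a test function that detects the spurious force and is unaffected by the projection of the state.

**Proposition 2.** Let $A$ be a polytope other than a box. There is $\beta\in(0,1)$ such that, for every small $\delta>0$, some game $\Gamma_\theta$ and some smooth $\Phi:\mathbb R^D\to[-1,1]$ with $\|\nabla^2\Phi\|\le C/\delta^2$ have the following properties.

(i) If $\operatorname{dist}(x,A)\le\beta\delta$ and $0\le\rho\le\beta\delta$, then $\Phi(\mathrm{Proj}_{(1-\rho)A}x)=\Phi(x)$.

(ii) For every state $\mu\in A$ and radius $\sigma>0$,
$$-\delta\langle\nabla\Phi(\mu),\bar m\rangle\ge c\,e^{-4\delta^2/\sigma^2}\mathbf 1\{\|\mu-a^*\|\le\beta\delta\}-C(\|\mu-a^*\|+\sigma+\delta).$$

The proof is in Appendix C.

**Theorem 2.** Every schedule satisfies $\limsup_t\sqrt t\,\mathcal E_t\ge c$. If $A$ is a polytope other than a box, every schedule satisfies
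$$\limsup_{t\to\infty}\sqrt{t/\log t}\;\mathcal E_t\ge c .$$
The latter bound also holds for $\mathcal S_t$ whenever $\sigma_t^2\log t\to0$.

*Proof.* For the claims on $\mathcal E_t$ we may assume $\mathcal E_t=O(t^{-1/3})$. Lemma 2 then gives $\sigma_t^2+\mathcal S_t\le C\mathcal E_t$ for large $t$. For the claim on $\mathcal S_t$ we may assume $\mathcal S_t=O(t^{-1/3})$. In both cases Proposition 1 applies. Take a large $T$ provided by it.

Some $t\in[T,2T)$ has $1\le CT\sigma_t^2\bar{\mathcal S}_T$. Hence $\max_{T\le t\le2T}\mathcal E_t\ge c/\sqrt T$, which is the first claim.

Now apply Proposition 2 with $\delta=\beta^{-1}\max(2,1/\lambda)\,\bar{\mathcal S}_T^{1/2}$. For $T\le t<2T$, Lemma 2 gives $\rho_t\le\beta\delta$. Also $\mathrm E\|\mu(t)-a^*\|\le\delta$ and $\Pr\{\|\mu(t)-a^*\|\le\beta\delta\}\ge3/4$.

By (i), the projection of the state changes $\Phi$ only if $\gamma_t\|m(t)\|>\beta\delta$, and then by at most $2$. Together with Taylor's formula this gives
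$$\Phi(\mu(t+1))\ge\Phi(\mu(t))-\gamma_t\langle\nabla\Phi(\mu(t)),m(t)\rangle-C\gamma_t^2\|m(t)\|^2/\delta^2 .$$
Take expectations and sum over $T\le t<2T$. By (ii) and Proposition 1,
$$\sum_t\gamma_t\big(c\,e^{-4\delta^2/\sigma_t^2}-C\sigma_t\big)\le CH_T\delta .$$
If $\sigma_t\le\delta$, the term $C\sigma_t$ can be moved to the right side. If $\sigma_t>\delta$, it is at most half of the exponential term, because $\sigma_t\to0$. Therefore $\sum_t\gamma_te^{-4\delta^2/\sigma_t^2}\le CH_T\delta$.

Keeping only the times with $\sigma_t^{-2}\le CT\delta^2$, we get $e^{-CT\delta^4}\le C\delta$. Since $\delta=O(T^{-1/6})$, it follows that $T\delta^4\ge c\log T$. Thus $\bar{\mathcal S}_T\ge c\sqrt{\log T/T}$. ∎

### 4.2 Learning without a Margin

Call a sequence $x_0,x_1,\dots$ in a polyhedron *$\delta$-reflected with input* $(\psi_l)$ if $x_{l+1}-x_l-\psi_l\in\mathcal N_\delta(x_{l+1})$ for all $l$. For $\delta=0$ this is a projected recursion. The next statement is a discrete form of the Lipschitz property in [11].

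**Proposition 3.** There is $C_*\ge1$, depending only on the facet normals, such that two $\delta$-reflected sequences with $x_0=x'_0$ satisfy
$$\max_{l\le k}\|x_l-x_l'\|\le C_*\Big(\delta+\max_{l\le k}\Big\|\sum_{i<l}(\psi_i-\psi'_i)\Big\|\Big).$$

We will compare the algorithm with steepest descent for a linear cost $\langle b,\cdot\rangle$.

**Proposition 4.** Let $A$ be a polytope, $x_0\in A$ and $b\in\mathbb R^D$. There is a path $X:[0,\infty)\to A$ with $X(0)=x_0$, $\dot X+b\in\mathcal N_0(X)$ and $\|\dot X\|\le\|b\|$. It consists of at most $k_0$ linear pieces, where $k_0$ depends only on $A$. If $\ell$ is its length on $[0,h]$, then for every $z\in A$,
$$\|X(h)-z\|^2\le\|x_0-z\|^2-2h\langle b,X(h)-z\rangle-\ell^2/k_0 .\tag{3}$$

Both propositions are proved in Appendix D. The main step is that, on a non-acute polytope, the distortion by $P$ has a small cumulative effect.

**Proposition 5.** Let $A$ be a non-acute polytope. Suppose that points $x_0,\dots,x_k\in A$ and steps $\gamma_l>0$ satisfy
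$$x_{l+1}-x_l+\gamma_lP_lb-w_l\in\mathcal N_\delta(x_{l+1}),$$
where:

- each $P_l\succeq p_0I$ is a convex combination of matrices $I-Q_S$ with $S\subseteq I_\delta(x_{l+1})$;
- every sum of consecutive $w_l$ has norm at most $\delta$;
- $\|x_{l+1}-x_l\|\le\delta$ and $\gamma_l\|b\|\le\delta$.

Then $\|x_l-X(\gamma_0+\dots+\gamma_{l-1})\|\le C\delta$ for all $l$, with $X$ as in Proposition 4.

The proof is in Appendix E.

**Theorem 3.** Let $A$ be a non-acute polytope. With $\gamma_t=4/(\nu t)$, $\sigma_t=(t\log t)^{-1/4}$ and $\rho_t=0$, we have $\mathcal E_t+\mathcal S_t=O(\sqrt{\log t/t})$.

*Proof.* Let $\eta>0$ be small and $T$ large. Put $T'=\lceil(1+\eta)T\rceil$ and $h=\sum_{T\le t<T'}\gamma_t$, so that $\frac4\nu\log(T'/T)\le h\le8\eta/\nu$. Define $b=M(\mu(T))$, $r=\|\mu(T)-a^*\|$ and
$$\Delta=\max_{T\le t\le T'}\|\mu(t)-\mu(T)\|,\qquad W=\max_{T\le t\le T'}\Big\|\sum_{T\le l<t}\gamma_l(m(l)-\bar m(l))\Big\| .$$
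Doob's inequality gives $\mathrm EW^2\le C\omega_T^2$.

Define $P_t$ like $P(\mu(t),\sigma_t)$, but with $\nabla\Pi$ replaced by $I$ when $\|Z\|>2\sqrt{\log t}$. Then $P_t\succeq p_0I$, and $P_t$ involves only facets in $I_{2\omega_T}(\mu(t))$. By Lemma 1,
$$\|\bar m(t)-P_tb\|\le L\Delta+C\omega_T,\qquad\|\mu(t+1)-\mu(t)\|\le2W+B\gamma_T .$$
Proposition 5 therefore applies on each sample path, with
$$w_t=-\gamma_t(m(t)-P_tb),\qquad\delta=C(W+\omega_T)+hL\Delta .$$

Let $X$ start at $\mu(T)$ and have length $\ell$ on $[0,h]$. Then $\Delta\le\ell+C\delta$. For small $\eta$ this implies $\delta\le C(W+\omega_T+h\ell)$, and so
$$\|\mu(T')-a^*\|\le\|X(h)-a^*\|+Ch\ell+C(W+\omega_T).$$
By (1), $\langle b,X(h)-a^*\rangle\ge\langle b-M(a^*),X(h)-a^*\rangle\ge\nu r^2-Lr\ell$. Thus (3) gives
$$\|X(h)-a^*\|^2\le(1-2\nu h)r^2+2hLr\ell-\ell^2/k_0 .$$
In particular $\ell\le Cr$, and
$$(\|X(h)-a^*\|+Ch\ell)^2\le(1-2\nu h)r^2+Chr\ell-\ell^2/k_0\le(1-2\nu h+Ch^2)r^2 .$$

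The constants so far do not depend on $\eta$. Fix $\eta$ so that $Ch\le\nu/2$ in the last bound. Young's inequality gives
$$\mathrm E\|\mu(T')-a^*\|^2\le(1-\nu h)\mathrm Er^2+C\omega_T^2\le(T/T')^4\,\mathrm Er^2+C\omega_T^2 .$$
Iterating proves the bound at the endpoints of consecutive windows. Inside a window, $\|\mu(t)-a^*\|\le r+\Delta\le C(r+W+\omega_T)$. Lemma 2 transfers the bound to $\mathcal E_t$. ∎

An acute angle, in contrast, creates a well in the smoothed version of a linear cost that is unbounded below.

**Proposition 6.** Let $K$ be the tangent cone of a polytope at a vertex where two edges form an acute angle, and let $y_1\in\mathbb R^D$. There are a unit vector $b$ with $\inf_K\langle b,\cdot\rangle<0$, a point $y_0\in K$ and $R>\|y_0\|$ such that the function
$$F(y)=\mathrm E\langle b,\mathrm{Proj}_K(y+y_1+Z)\rangle$$
satisfies $F(y_0)<F_*:=\min\{F(y):y\in K,\ R\le\|y\|\le R+1\}$.

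The proof is in Appendix F.

**Theorem 4.** Let $A$ be a polytope in which two edges form an acute angle at a vertex $o$. Let
$$\gamma_t=4/(\nu t),\qquad\sigma_t=\bar\sigma\,t^{-\alpha}(\log t)^{-\alpha'},\qquad\rho_t=k\sigma_t,$$
where $\bar\sigma>0$, $0<\alpha<1/3$, $\alpha'\in\mathbb R$ and $k\ge0$. There is a game $\Gamma_\theta$ with $a^*\ne o$ in which, from every initial state, $\mu(t)\to o$ with positive probability.

*Proof.* Apply Proposition 6 with $y_1=-ko$, and take $\theta=o-b$. Then $M(o)=\nu b$ violates (1) at $o$, so $a^*\neq o$.

The function $F$ is smooth and has a Lipschitz gradient. Let $g(y)=\operatorname{dist}(\nabla F(y),\mathcal N_0(y))$, with $\mathcal N_0$ taken in $K$. This function is lower semicontinuous. By Sard's theorem on each face, the values of $F$ on $\{y\in K:\|y\|\le R,\ g(y)=0\}$ form a compact null set. Hence there are levels $F(y_0)<f_1<f_2<F_*$ and $g_0>0$ such that $g(y)\ge g_0$ whenever $\|y\|\le R$ and $f_1\le F(y)\le f_2$. Put
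$$U=\{y\in K:\|y\|\le R,\ F(y)\le f_2\}.$$

For large $T$, let $\eta_t=\nu\gamma_t/\sigma_T$, and let $T'$ be minimal with $\sum_{T\le t<T'}\eta_t\ge1$. Then $T'-T=O(T\sigma_T)$, and $\sigma_t/\sigma_T\to1$ uniformly on this window. Define
$$x_t=\frac{\mu(t)-(1-\rho_{t-1})o}{\sigma_T},\qquad W_T=\frac1{\sigma_T}\max_{T\le t\le T'}\Big\|\sum_{T\le l<t}\gamma_l(m(l)-\bar m(l))\Big\| .$$

Suppose that $x_T\in U$ and $W_T\le\epsilon\le1$. The inputs
$$\psi_t=\big(-\gamma_tm(t)+(\rho_t-\rho_{t-1})o\big)/\sigma_T$$
have partial sums bounded independently of $T$. By Proposition 3, the recursion in $K$ with these inputs stays bounded. Since $A-o$ agrees with $K$ near the origin, this recursion equals $(x_t)$ for large $T$. By Lemma 1, $\bar m(t)=\nu\nabla F(x_t)+o(1)$ uniformly on the window.

Let $\hat x_T=x_T$ and $\hat x_{t+1}=\mathrm{Proj}_K(\hat x_t-\eta_t\nabla F(\hat x_t))$. Proposition 3 and Gronwall's inequality give $\|x_t-\hat x_t\|\le C\epsilon+o(1)$. For large $T$, the descent inequality gives
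$$F(\hat x_t)-F(\hat x_{t+1})\ge\frac{\|\hat x_{t+1}-\hat x_t\|^2}{2\eta_t}\ge\frac{\eta_t}8\,g(\hat x_{t+1})^2 .$$
So $\hat x_t$ never enters the shell $R\le\|y\|\le R+1$, and $F(\hat x_{T'})\le\max(f_1,f_2-g_0^2/8)$. Fix $\epsilon$ small. Then, for large $T$, the point $x_{T'}\sigma_T/\sigma_{T'}$ that starts the next window lies in $U$ again.

Burkholder's inequality gives $\mathrm EW_T^{2p}\le C_p(T\sigma_T^3)^{-p}$, also conditionally on the past. Since $\alpha<1/3$, this is summable for large $p$. Hence, if $x_T\in U$ at a large time $T$, then with probability at least $1/2$ all subsequent windows start in $U$ and have noise at most $\epsilon$. On this event $\|\mu(t)-o\|=O(\sigma_t)$.

It remains to reach $U$. In $\Gamma_\theta$, the estimate $m^i$ is a continuous function of $Z^i$ alone, equal to $Z^i/\sigma$ times a scalar that is at least $1$. It therefore maps each ray from the origin onto itself. Thus one step reaches any neighborhood of any point of the shrunk set with positive probability. As $U$ is a neighborhood of $y_0$ in $K$, we get $\Pr\{x_T\in U\}>0$. ∎

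### 4.3 Discussion

The criterion in Theorems 3 and 4 concerns angles between edges. All dihedral angles of the regular icosahedron are obtuse, yet it needs a margin because its faces are triangles. The regular dodecahedron needs none. Among the regular solids, only the cube admits the rate $t^{-1/2}$. Simplices and budget sets of dimension at least two need a margin.

Theorem 2 shows that the $\epsilon$ in [1, Theorem 2] cannot be removed uniformly over games by retuning. It is a statement about Algorithm 1, and a different estimator avoids it. The $i$th block of $P(\mu,\sigma)$ depends only on $A_i$, $\mu^i$ and $\sigma$, so player $i$ can multiply $m^i$ by its inverse. By Lemma 1, the corrected estimate has mean $M(\mu)+O(\sigma)$ and second moment $O(\sigma^{-2})$. The proof of Theorem 1(a), with $\rho_t=0$ and $\sigma_t=t^{-1/4}$ in place of $\omega_t$, then gives the rate $O(t^{-1/2})$ for every $A$ satisfying Assumption 1. The price is the computation of a Gaussian integral at each step.

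## 5 Conclusion

On polytopes, projected Gaussian sampling attains $t^{-1/2}$ exactly on boxes, and otherwise its best rate is $\sqrt{\log t/t}$. Under the step sizes and radii of Theorem 3, the margin can be dropped exactly when no two edges form an acute angle.

We have not classified action sets with curved boundaries. We also leave open whether irregular schedules, which Theorem 2 covers but Theorem 4 does not, can escape acute corners without a margin.

## Appendix A. Proofs of Lemmas 1 and 2

Gaussian integration by parts for the Lipschitz function $J_i\circ\Pi$ gives the formula for $\bar m$. The bounds that follow it use $\|a-\mu\|\le\sigma\|Z\|$ and $|J_i|\le B$. In the interior of $A$ we have $\nabla\Pi=I$. For $\sigma\le1$, convexity gives $(A-\mu)/\sigma\supseteq A-\mu$. So we may take $p_0=\min_{\mu\in A}\Pr\{\mu+Z\in A\}$.

The first claim of Lemma 2 also follows from $\|a-\mu\|\le\sigma\|Z\|$. For the second, note that $\mathrm E\langle a-a^*,Z\rangle=\sigma\operatorname{tr}P\ge Dp_0\sigma$ for $\sigma\le1$. The left side is nondecreasing in $\sigma$, since $\Pi$ is monotone. The Cauchy–Schwarz inequality gives the claim. For the third, take a game with $a^*\in\partial A$. Every point of $(1-\rho)A$ is at distance at least $\lambda\rho$ from $\partial A$. ∎

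## Appendix B. Proof of Proposition 1

Consider $\Gamma_0$, whose equilibrium is the origin. Let $V(x)=\varphi(\|x\|^2)$, where $\varphi$ is smooth, concave and nondecreasing, equals the identity on $[0,\lambda^2/16]$, and is constant on $[\lambda^2/4,\infty)$. Put $v_t=\mathrm EV(\mu(t))\le\mathcal S_t$.

By Lemma 2, $\rho_t\le1/2$ for large $t$, and then $V(\mu(t+1))=V(\mu(t)-\gamma_tm(t))$. Since $\mu(t)\to0$ in probability, so does $\gamma_tm(t)$. As $\|m(t)\|\ge\|Z(t)\|/\sigma_t$, we get $\gamma_t/\sigma_t\to0$.

The Taylor remainder $V(\mu-\gamma m)-V(\mu)+\gamma\langle\nabla V(\mu),m\rangle$ is always at least $-C\gamma^2\|Z\|^2/\sigma^2$. On an event of probability tending to one, it equals $\gamma^2\|m\|^2\ge\gamma^2\|Z\|^2/\sigma^2$. Its expectation is therefore at least $\gamma_t^2/(2\sigma_t^2)$ for large $t$.

If $\nabla V(\mu(t))\ne0$, then $\|\mu(t)\|\le\lambda/2$. Since $\sigma_t^2\log t\to0$, the sample then leaves $A$ with probability smaller than any power of $1/t$. Thus $\|\bar m(t)-\nu\mu(t)\|\le t^{-2}$ for large $t$, and
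$$\gamma_t|\langle\nabla V,\bar m(t)\rangle|\le C\gamma_tV+\gamma_t\sqrt V/t\le(C\gamma_t+t^{-2})V+\gamma_t^2/4 .$$
Hence, for large $t$,
$$v_{t+1}\ge(1-C\gamma_t-t^{-2})v_t+\gamma_t^2/(4\sigma_t^2).\tag{4}$$

In particular $v_t>0$ eventually. If $H_T$ were below a small constant for all large $T$, then (4) would give $v_{2T}\ge0.9\,v_T$. This contradicts $v_t=O(t^{-1/3})$, so $H_T\ge c$ infinitely often.

For such $T$, summing (4) gives the second claim. The Cauchy–Schwarz inequality then gives $\sum_{T\le t<2T}\gamma_t/\sigma_t\le CH_T(T\bar{\mathcal S}_T)^{1/2}$. Markov's inequality with weights $\gamma_t/H_T$ gives the third claim. ∎

## Appendix C. Proof of Proposition 2

**A corner that is not a right angle.** Suppose adjacent facets always have orthogonal normals. A facet is cut out of its hyperplane by the inequalities of the adjacent facets. Hence orthogonal projection onto that hyperplane maps $A$ into $A$. Take two nonparallel facets and alternate their projections. In the limit, projection onto the intersection of the two hyperplanes maps $A$ into $A$. The image has dimension $D-2$, so the facets are adjacent and hence orthogonal. Thus $A$ is a box.

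We may therefore choose adjacent facets $1,2$ with $g=\langle n_1,n_2\rangle\ne0$. Let $o$ lie in the relative interior of their intersection, and put
$$\bar g=\sqrt{1-g^2},\qquad e_1=(n_2-gn_1)/\bar g,\qquad e_2=(n_1-gn_2)/\bar g .$$
Then $e_j\perp n_j$ and $\langle e_1,e_2\rangle=-g$. Take $a^*=o+\delta e_1$ and $\theta=a^*-n_1$.

**The test function.** Choose $\tau\in(0,1)$ with $|g|(1+\tau)<1-\tau$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1-\tau]$ and to $0$ on $[1+\tau,\infty)$, with $\zeta'(1)<0$. Fix a small constant $\kappa$ and let $\delta\le\kappa$. Put $\delta'=\delta$ if $g<0$, and $\delta'=\kappa$ if $g>0$. Define
$$\Phi(o+y)=-\operatorname{sgn}(g)\;\zeta\Big(\frac{\langle e_1,y\rangle}\delta\Big)\,\zeta\Big(\frac{\langle e_2,y\rangle}{\delta'}\Big)\,\zeta\Big(\frac{\|y-Q_{\{1,2\}}y\|}\kappa\Big).$$
Its gradient is $O(1/\delta)$ and its Hessian is $O(1/\delta^2)$. The vector $e_1+e_2$ is a positive multiple of $n_1+n_2$. So the points of the support within distance $\delta$ of $A$ lie within $C\kappa$ of $o$. We choose $\kappa$ so that all $s_j$ with $j\ge3$ are bounded away from zero there.

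**Proof of (i).** Let $x'=\mathrm{Proj}_{(1-\rho)A}x$. The segment $[x,x']$ has length at most $C\beta\delta$. If it misses the support of $\Phi$, we are done. Otherwise $x'-x=\ell_1n_1+\ell_2n_2$ with $\ell_j\ge0$. On the segment, $s_1,s_2\ge-C\beta\delta$, and $s_j\le C\beta\delta$ whenever $\ell_j>0$.

Suppose $\langle\nabla\Phi,n_1\rangle\ne0$ at a point $o+y$ of the segment. Then $\langle e_2,y\rangle\ge(1-\tau)\delta$ and $\langle e_1,y\rangle\le(1+\tau)\delta$. If $g<0$, this gives
$$\bar gs_1=\langle e_2,y\rangle+g\langle e_1,y\rangle\ge(1-\tau-|g|(1+\tau))\delta .$$
If $g>0$, it gives
$$s_1=gs_2+\bar g\langle e_2,y\rangle\ge(\bar g(1-\tau)-C\beta)\delta .$$
For small $\beta$, both cases force $\ell_1=0$. The same argument applies to $n_2$. Thus $\Phi$ is constant on the segment.

**Proof of (ii).** We may assume that $\mu$ lies in the support of $\Phi$. Let $\tilde P$ be the averaged Jacobian for the wedge $\{s_1\ge0,s_2\ge0\}$. The projections onto $A$ and onto the wedge agree when $\sigma\|Z\|\le c$. Lemma 1 therefore gives
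$$\bar m=\nu\tilde Pn_1+O(\|\mu-a^*\|+\sigma).$$
Let $p'$ and $p$ be the probabilities that the sample projects into the interior of the wedge and into the relative interior of its facet $2$, respectively. Then $\tilde Pn_1=p'n_1+p\bar ge_2$, so
$$\langle e_1,\tilde Pn_1\rangle=-g\bar gp,\qquad\langle e_2,\tilde Pn_1\rangle\ge0 .$$

Differentiate the three factors of $\Phi$ in $-\delta\langle\nabla\Phi,\tilde Pn_1\rangle$. The first gives a nonnegative term, which is at least $cp$ when $\|\mu-a^*\|\le\beta\delta$ and $\beta$ is small. The second gives a nonnegative term if $g<0$, and $O(\delta)$ if $g>0$. The third gives zero.

Finally, $p$ is the probability that $u+Z$ lies in a fixed cone with nonempty interior, where $u=(\mu-o)/\sigma$. Since $\|z-u\|^2/2\le\|z\|^2+\|u\|^2$, we get $p\ge ce^{-4\delta^2/\sigma^2}$ when $\|\mu-o\|\le2\delta$. ∎

## Appendix D. Proofs of Propositions 3 and 4

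**Proposition 3.** The argument is a version of the convex-function method of [11]. Let $\epsilon$ be any number larger than the bracket in the claim, and put $y_l=x_l-x'_l-\sum_{i<l}(\psi_i-\psi'_i)$. Then $y_0=0$ and
$$y_{l+1}-y_l=\sum_j\alpha_jn_j,\qquad\operatorname{sgn}(\alpha_j)\langle n_j,y_{l+1}\rangle\le\epsilon .\tag{5}$$
Indeed, $\alpha_j>0$ requires $s_j(x_{l+1})\le\delta$, and $\alpha_j<0$ requires $s_j(x'_{l+1})\le\delta$.

Let $E$ range over $\mathbb R^D$ and all intersections of the hyperplanes $n_j^\perp$, with orthogonal projections $\pi_E$. Let $\beta$ be the smallest nonzero value of $\|\pi_En_j\|$, and put $\Lambda=1+5/\beta^2$. Define
$$V(y)=\max_E\big(\|\pi_Ey\|^2+\epsilon^2\Lambda^{\operatorname{codim}E}\big).$$

Let $E$, of codimension $q$, attain the maximum at $y=y_{l+1}$. Comparison with $\mathbb R^D$ gives $\|y-\pi_Ey\|\le\epsilon\Lambda^{q/2}$. If $\langle n_j,\pi_Ey\rangle\ne0$, comparison with $E\cap n_j^\perp$ gives $|\langle n_j,\pi_Ey\rangle|\ge\sqrt5\,\epsilon\Lambda^{q/2}$. In that case $\langle n_j,y\rangle$ has the same sign and exceeds $\epsilon$ in absolute value.

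By (5), $\langle\pi_Ey_{l+1},y_{l+1}-y_l\rangle\le0$, which gives $V(y_{l+1})\le V(y_l)$. Hence $\|y_l\|^2\le V(0)\le\epsilon^2\Lambda^D$. ∎

**Proposition 4.** At a point $x$, let $z_x$ be the projection of $b$ onto $\mathcal N_0(x)$, and put $v=z_x-b$. Then $v$ is a feasible direction, $v\perp z_x$ and $\|v\|\le\|b\|$. Move with velocity $v$ until a new facet blocks the way, at a point $x'$.

All along this segment, including at $x'$, the cone $\mathcal N_0$ contains $z_x$. The new speed is thus at most $\|v\|$. Equality would force the same velocity, which is blocked. So the speeds strictly decrease. Each speed is determined by the set of active facets, so the number of pieces is at most the number $k_0$ of such sets.

Along the path,
$$\tfrac{d}{dt}\|X-z\|^2\le-2\langle b,X-z\rangle,\qquad\tfrac d{dt}\langle b,X\rangle=-\|\dot X\|^2 .$$
Integration gives (3) with $2\int_0^ht\|\dot X\|^2dt$ in place of $\ell^2/k_0$. This quantity is at least the sum of the squared lengths of the pieces, and hence at least $\ell^2/k_0$. ∎

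## Appendix E. Proof of Proposition 5

**A sign property.** Suppose the facets in a set $\mathcal I$ share a vertex. We claim that
$$z\in\operatorname{cone}\{n_j:j\in\mathcal I\},\quad S\subseteq\mathcal I\quad\Longrightarrow\quad Q_Sz\in\operatorname{cone}\{n_j:j\in S\}.\tag{6}$$

The edges $e_i$ at that vertex lie in an open half-space and have pairwise nonpositive inner products. They are therefore linearly independent. Index them so that $\langle n_j,e_i\rangle=0$ for $i\ne j$ and $\langle n_j,e_j\rangle>0$.

Expand $z-Q_Sz$ in the edges $e_i$, $i\notin S$, and split it as $y^+-y^-$ according to the signs of the coefficients. Then
$$0\le\langle z,y^-\rangle=\langle y^+-y^-,y^-\rangle\le-\|y^-\|^2,$$
so $y^-=0$. For $j\in S$ we obtain $\langle Q_Sz,e_j\rangle=\langle z,e_j\rangle-\langle y^+,e_j\rangle\ge0$. This proves (6).

**Reduction.** By compactness, there is $\delta_0>0$ such that the facets in $I_{\delta_0}(x)$ share a vertex for every $x\in A$. Since $A$ is bounded, it suffices to treat $\delta$ below a small constant.

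Define the *defect* of step $l$ by
$$d_l=\gamma_l\operatorname{dist}\big((I-P_l)b,\ \mathcal N_\delta(x_{l+1})\big)\le\delta .$$
The sequence $(x_l)$ is $\delta$-reflected with input $-\gamma_lb+w_l+z_l$, where $\|z_l\|=d_l$. Consider any block of consecutive steps, and start the path of Proposition 4 at its first point. The values $X_l$ of this path at the corresponding times are $\delta$-reflected with input $-\gamma_lb$. Proposition 3 gives
$$\|x_l-X_l\|\le C_*\Big(2\delta+\sum_{i<l}d_i\Big),\tag{7}$$
where the sum runs within the block.

Let $\mathcal I$ be the union of the sets $I_\delta(x_{l+1})$ over the block. We show by induction on $q$ that the total defect is at most $C_q\delta$ whenever $|\mathcal I|\le q$. Together with (7), this proves the proposition. For $q=0$ the defect is zero. For $|\mathcal I|=q\ge1$ put
$$f=\max_{j\in\mathcal I}s_j,\qquad R=8C_*(2+k_0qC_{q-1})\delta .$$
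We may assume $R\le\delta_0$.

**Stretches far from the corner.** Suppose $f(x_{l+1})>R$ throughout a stretch of the block. Start the path at the first point of this stretch. Its steps split into at most $k_0q$ consecutive groups, on each of which a single $j$ satisfies $s_j(X_{l+1})=f(X_{l+1})$.

Assume $\|x_i-X_i\|\le R/8$ for $i\le l$. Then $\|x_{i+1}-X_{i+1}\|\le R/8+2\delta\le R/4$ for $i\le l$. For the index $j$ of the group of step $i$, it follows that
$$s_j(x_{i+1})\ge f(x_{i+1})-R/2>\delta .$$
Thus each group, up to step $l$, involves at most $q-1$ facets. The total defect so far is at most $k_0qC_{q-1}\delta$, and (7) gives $\|x_{l+1}-X_{l+1}\|\le R/8$. By induction on $l$, the whole stretch has defect at most $k_0qC_{q-1}\delta$.

**Between visits to the corner.** If some step has $f(x_{l+1})\le R$, let $l_1$ and $l_2$ be the first and last such steps. The preceding paragraph covers the steps before $l_1$ and after $l_2$, and $d_{l_1}\le\delta$. The facets in $\mathcal I$ share a vertex, because $R\le\delta_0$.

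Let $z$ be the projection of $b$ onto $\operatorname{cone}\{n_j:j\in\mathcal I\}$, and put $u=z-Q_{\mathcal I}b$. Then $\langle u,n_j\rangle\ge0$ for $j\in\mathcal I$, and $\langle u,b\rangle=-\|u\|^2$. Moreover,
$$(I-P_l)b=(I-P_l)z-(I-P_l)u .$$
By (6), the first term on the right lies in $\mathcal N_\delta(x_{l+1})$. Hence $d_l\le\gamma_l\|u\|$, and
$$\langle u,x_{l+1}-x_l-w_l\rangle\ge\gamma_l\big(\|u\|^2-\langle u,(I-P_l)u\rangle\big)\ge p_0\gamma_l\|u\|^2 .$$

Sum this over $l_1<l\le l_2$. At both endpoints, all $s_j$ with $j\in\mathcal I$ lie in $[0,R]$. Since $u$ lies in the span of their normals, the sum of the left sides is at most $(CR+\delta)\|u\|$. These steps therefore have total defect at most $(CR+\delta)/p_0$. This completes the induction. ∎

## Appendix F. Proof of Proposition 6

Let $e$ be a unit vector along an edge of $K$ that forms an acute angle with another edge. Choose $b_0$ with $\langle b_0,e\rangle=0$ and $\langle b_0,\cdot\rangle>0$ on $K\setminus\mathbb R_+e$. Put $F_0(y)=\mathrm E\langle b_0,\mathrm{Proj}_K(y+Z)\rangle$. We first show that, for each fixed $y\in\mathbb R^D$,
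$$\tfrac d{dr}F_0(y+re)>0\qquad\text{for all large }r.\tag{8}$$

For a face $G$ of $K$, let $\pi_G$ be the orthogonal projection onto its span, and let $N_G$ be its outer normal cone. The derivative in (8) equals
$$\sum_G\Pr\{y+re+Z\in G+N_G\}\,\langle b_0,\pi_Ge\rangle .$$
Faces containing $e$ contribute zero, so we consider only the others.

Let $q_G$ be the point of $G$ nearest to $e$, so that $\|q_G\|^2=1-\operatorname{dist}(e,G)^2$. The maximum $\kappa$ of $\|q_G\|$ is positive, because of the acute angle. If $\pi_Ge=q_G$, the contribution of $G$ is nonnegative, and it is positive when $q_G\ne0$. Call the remaining faces *bad*.

Up to a positive factor independent of $G$, the probability above equals $e^{r^2\|q_G\|^2/2+r\langle q_G,y\rangle}T_GU_G$, where
$$T_G=\int_Ge^{r\langle e-q_G,x\rangle-\|x-\pi_Gy-rq_G\|^2/2}dx,\qquad U_G=\int_{N_G}e^{r\langle e,w\rangle-\|w-(y-\pi_Gy)\|^2/2}dw .$$
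Both linear forms are nonpositive on the domains of integration. The second is not identically zero, and neither is the first when $G$ is bad. Therefore $U_G=O(1/r)$ and $T_G=O(1)$, with $T_G=O(1/r)$ for bad faces.

Suppose $\|q_G\|=\kappa$, and let $G_0$ be the face with $q=q_G$ in its relative interior. Then $e\notin G_0$ and $\pi_{G_0}e=q_{G_0}=q$, and $T_{G_0}$ has a positive limit. We claim that $U_{G_0}\ge c/r$.

Let $H$ be the smallest face containing $G_0$ and $e$. The pointed cone $(I-\pi_{G_0})H$ contains $e-q\ne0$, so one of its edges has a positive inner product with $e-q$. That edge is the image of a face $G_1$ with $G_0\subset G_1\subseteq H$ and $\dim G_1=\dim G_0+1$. This face contains points closer to $e$ than $q$ is. By maximality of $\kappa$, it contains $e$, so $H=G_1$. Consequently $N_{G_0}\cap e^\perp=N_H$ is a facet of $N_{G_0}$. Integrating over a layer of width $1/r$ along this facet proves the claim.

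Thus a bad face with $\|q_G\|=\kappa$ contributes $O(1/r)$ times the positive contribution of its face $G_0$. Faces with $\|q_G\|<\kappa$ are exponentially smaller. This proves (8).

Now put $F_1(y)=F_0(y+y_1)$. On $K$, the difference $F_1-\langle b_0,\cdot\rangle$ is bounded. Hence
$$F_\infty=\liminf_{y\in K,\ \|y\|\to\infty}F_1(y)$$
is finite. Take a sequence $y'_k+r_ke$ in $K$ that realizes this limit, with $y_k'\perp e$. The form $\langle b_0,\cdot\rangle$ is positive away from the origin on the closed cone obtained by projecting $K$ onto $e^\perp$. So $(y'_k)$ is bounded, and along a subsequence $y_k'\to y'$ and $r_k\to\infty$.

We have $y'+re\in K$ for large $r$. Since $F_1$ is Lipschitz, $F_1(y'+r_ke)\to F_\infty$. By (8), some $y_0=y'+re\in K$ satisfies $F_1(y_0)<F_\infty$. The required strict inequality therefore holds for $b_0$ and some large $R$. It involves only a compact set, so it persists for $b_0-\epsilon e$ with small $\epsilon>0$. This vector has a negative inner product with $e$, and normalizing it gives $b$. ∎
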